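\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{Problem}{Problem}

\title{\LARGE \bf Near-optimal deadlines for time-constrained multi-agent tasks\\ under input bounds and sensing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of bringing a group of double integrators to rest in a ball of radius $r$ is considered, when only some agents know where the ball is. The agents start at rest outside the ball, within a known distance $R$ of its center. They share a clock, know their own velocities and have inputs bounded by $U$. They have no communication links, and measure relative positions with errors up to $\delta$ over a fixed directed graph, in which the farthest agent is $D$ hops from the informed ones. For $r\ge D\delta$, it is shown that the shortest deadline that can be guaranteed is $2\sqrt{(R-r)/U}+\Theta(D\sqrt{\delta/U})$ on every such graph. The controller needs neither the graph nor the number of agents. If $r\ge(D+500)\delta$, the completion time can be assigned exactly. If moreover $R-r>2D\delta$, the dimension is fixed and the agents share an orientation, the coefficient of $\sqrt{\delta/U}$ is $2D+O(\sqrt D)$ on the worst graphs. On undirected graphs with $R>3r$, the condition $r\ge D\delta$ is necessary.
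\end{abstract}

\section{INTRODUCTION}

A team of robots is often asked to reach a region within a given time interval, although only a few of its members know the plan. Yu and Dimarogonas \cite{Yu18} solved this problem for double integrators by prescribed performance control (PPC) \cite{Bech08}. Their Theorems 1 and 2 assume an undirected graph, exact measurements and a known number of agents. They state that the tracking errors and the relative distances respect prescribed bounds, and that the inputs remain bounded. No input limit can be imposed in advance. For limited inputs, the authors suggest inserting a minimal transition time into the scheduler, but they leave this time undetermined.

PPC and funnel control have been developed for high-order nonlinear agents on directed graphs \cite{Bech17}, for edge-wise constraints on general undirected graphs \cite{Lee23}, and for higher-order formations \cite{Schaa26}. These works allow more general dynamics than we do, but they use exact measurements and do not enforce a given input limit. Consensus at a prescribed time has been obtained with time base generators \cite{Col20} and with bounded time-varying protocols \cite{Zhang24}, and min-max time tracking with bounded inputs is studied in \cite{Mulla18}. For a single plant, the relation between input authority and deadlines or performance bounds is quantified in \cite{Gad26,Dong26}. The sensitivity of a class of prescribed-time algorithms to noise is shown in \cite{Ald23}. We are not aware of a result that determines, over all distributed controllers, which deadlines a network can meet with limited inputs and noisy sensing.

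This paper studies that question for agents that start and finish at rest. Let $T_0=2\sqrt{(R-r)/U}$ be the time needed by a fully informed group, and let $\tau=\sqrt{\delta/U}$. The contributions are: i) a controller with memory that makes all agents follow a prescribed performance function on a directed graph under noise, with explicit error and input bounds; ii) a tuning, independent of the network, that meets every deadline $T\ge T_0+CD\tau$ if $r\ge D\delta$, and completes the task exactly at $T$ if $r\ge(D+500)\delta$; iii) in the latter case, with a common orientation and in fixed dimension, the reduction of $CD$ to $2D+O(\sqrt D)$; iv) lower bounds showing that the order $D\tau$ is optimal on every graph, and that the coefficient $2$ and the radius $D\delta$ are optimal on paths when $R$ is large enough. The absolute constants given by our proofs are very large, so ii) and iii) describe scaling. A simpler variant with moderate constants is evaluated in Section V.

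The main tool is a cascade of smoothing filters that runs in the logarithm of the progress of the task, with widths set by the binary expansion of each agent's depth. Several other ingredients are borrowed. Signalling by motion appears in \cite{Dieu09,Jones13}, scaling the initial error by a common profile in \cite{Col20}, and the benefit of unequal gains along a chain in \cite{Bar09}. The lower bounds combine the hiding of a parabola in bounded noise, known from differentiation \cite{Lev98}, with finite propagation along a chain \cite{Far18} and the shifting argument of clock synchronization \cite{Biaz01}.

Section II fixes the notation and Section III states the problem. The controllers and lower bounds are given in Section IV, an example in Section V, and conclusions in Section VI. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, convolution is $*$, and $\mathbf e$ is the first coordinate vector of $\mathbb R^n$. The constant $C$ and those hidden in $O(\cdot)$ are absolute unless stated otherwise. Bounds on second derivatives hold almost everywhere.

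Let $\psi(s)$ equal $0$ for $s\le0$, $2s^2$ on $[0,\frac12]$, $1-2(1-s)^2$ on $[\frac12,1]$, and $1$ for $s\ge1$. Then $0\le\psi'\le2$ and $|\psi''|\le4$. A \emph{step} by a vector $z$ in time $h$ is the rest-to-rest motion $\psi(t/h)z$. It needs the acceleration $4\|z\|/h^2$. Conversely, a point with acceleration at most $U$ that is at rest at both ends of an interval of length $h$ moves by at most $Uh^2/4$.

\subsection{Graph Theory}
A \emph{network} is a finite directed graph with a nonempty set $\mathbf I$ of \emph{active} nodes. The other nodes are \emph{passive}. An edge $(j,i)$ means that $i$ senses $j$, and we then write $j\in\mathcal N_i$. The depth $d_i$ is the length of a shortest directed path from $\mathbf I$ to $i$, so that $d_j\ge d_i-1$ for $j\in\mathcal N_i$. The depth of the network is $D=\max_i d_i$. We assume $1\le D<\infty$.

\section{Problem Formulation}

\subsection{Agent dynamics}
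Agent $i$ moves in $\mathbb R^n$ according to
\begin{equation}\label{dyn}
\dot x_i=v_i,\quad \dot v_i=u_i,\quad \|u_i\|\le U,\quad v_i(0)=0.
\end{equation}
It knows the time and its own velocity, and hence its displacement $\xi_i(t)=x_i(t)-x_i(0)$. For each $j\in\mathcal N_i$ it measures
\begin{equation}\label{meas}
y_{ij}=x_j-x_i+\eta_{ij},\qquad \|\eta_{ij}(t)\|\le\delta\quad\forall t,
\end{equation}
where $\delta>0$ and $\eta_{ij}$ is an arbitrary Borel function. It can therefore compute
\begin{equation}\label{mij}
\begin{aligned}
m_{ij}(t)&:=y_{ij}(t)-y_{ij}(0)+\xi_i(t)\\
&\phantom{:}=\xi_j(t)+\eta_{ij}(t)-\eta_{ij}(0).
\end{aligned}
\end{equation}
Thus it knows the displacement of a neighbor over any interval up to $2\delta$. Each agent works in its own fixed orthonormal frame. If these frames agree, the agents have a \emph{common orientation}.

\subsection{Task Specifications}
The target is $\mathbb X=\{z:\|z-c\|\le r\}$. Let $b_i=c-x_i(0)$. Only the active agents know their vectors $b_i$. All agents know $U,\delta,R,r$ and the deadline $T$.

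\begin{assumption}\label{ass}
$r<\|b_i\|\le R$ for all $i$.
\end{assumption}

A \emph{controller} assigns to each agent a deterministic causal map from its measurements, and from $b_i$ if $i\in\mathbf I$, to an input bounded by $U$. Velocity feedback is included, since $v_i$ is the integral of $u_i$.

\begin{definition}
A controller \emph{meets the deadline} $T$ if $x_i(T)\in\mathbb X$ and $v_i(T)=0$ for all $i$, for every noise in (\ref{meas}) and every configuration satisfying Assumption \ref{ass}. It \emph{completes the task exactly at} $T$ if, in addition, some agent is outside $\mathbb X$ at each $t<T$.
\end{definition}

In \cite{Yu18}, a Quality-of-Service level requires the first time at which all agents are in $\mathbb X$ to lie in an interval $(\underline t,T]$. Meeting the deadline suffices if $\underline t\le0$. Exact completion suffices for every $\underline t<T$. We write
\begin{equation*}
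T_0=2\sqrt{(R-r)/U},\qquad \tau=\sqrt{\delta/U}.
\end{equation*}
If all agents were active, the shortest deadline would be $T_0$.

\begin{Problem}
Determine the infimum $T^*$ of the deadlines that can be met on a given network, and design controllers that approach it without knowledge of the network.
\end{Problem}

\section{Solution}

The controller has two stages: i) an initialization, in which each passive agent finds its depth and a parent, and ii) a transfer to the target. In both stages $D$ may be any upper bound on the depth. The proof of Theorem \ref{thm2} shows how the agents obtain one from the task data.

\subsection{Initialization}

Time is divided into slots of length $h$, numbered from $0$. Each active agent $j$ holds a sign $\lambda_j\in\{-1,1\}$, which is used in Case II below.

\emph{Protocol A.} Let $h=5\tau$. In slot $0$ the active agents step by $5\delta$, directly away from $c$. Suppose that a passive agent without a parent finds $\|m_{ij}\|>2\delta$ at the end of slot $k-1$, where $k\le D$. It takes one such $j$ as its parent and $k$ as its depth. If $k<D$, it steps by $5\delta$ in any direction in slot $k$. All agents step back in slot $D$, except the active agents with $\lambda_j=-1$, which do so in slot $D+1$. Every agent sets $\hat b_i=0$.

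\emph{Protocol B (common orientation).} Let $h=2(1+1/D)\tau$. A \emph{pulse} is the input $U\mathbf e,-U\mathbf e,-U\mathbf e,U\mathbf e$ on four consecutive slots. In four preliminary slots the active agents step by $4Uh^2$, directly away from $c$. They step back in four final slots.

From slot $0$ on, the \emph{idle} input consists of repeated pulses. The active agents reverse its sign in slot $0$. Suppose that a passive agent without a parent measures, for a neighbor $j$, a displacement over slot $k-1$ that differs from the idle one by more than $2\delta$. It takes $j$ as its parent and $k$ as its depth, and reverses its idle input in slot $k$.

An agent that has reversed its input in slot $k$ uses the next six slots to return to rest where it was at the start of slot $0$. It then sends $B$ bits as $B$ pulses with signs $\pm$. These encode $\lambda_i$, if it is active, and the integer vector
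\begin{equation*}
Q_i=[b_i/g]\ \ (i\in\mathbf I),\qquad Q_i=Q_j+[y_{ij}(0)/g]\ \ (i\notin\mathbf I).
\end{equation*}
Here $[\cdot]$ rounds each coordinate to a nearest integer, $g=R/(2\sqrt nD^7)$, and $y_{ij}(0)$ is measured before any motion. The coordinates are sent in two's complement, least significant bit first. Finally, $\hat b_i$ is the projection of $gQ_i$ onto the ball of radius $R$ about the origin.

\begin{proposition}\label{prop}
Let $r\ge D\delta$. Both protocols respect the input bound, keep the active agents outside $\mathbb X$, and return all agents to rest at their initial positions. Each passive agent $i$ learns $d_i$, a parent $j\in\mathcal N_i$ with $d_j=d_i-1$, the vector $\hat b_j$, and $\lambda_j$ if $j\in\mathbf I$. Moreover,
\begin{equation*}
\|\hat b_i\|\le R,\quad\|\hat b_i-b_i\|\le\Delta,\quad \hat b_i^Tb_i\ge0\ \ (i\in\mathbf I),
\end{equation*}
where the first two bounds hold for all agents. Protocol A has $\Delta=R$ and lasts at most $15D\tau$. Protocol B has $\Delta=D\delta+R/D^6$ and lasts $(D+4B+15)h=(2D+O(n\ln(2nD)))\tau$.
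\end{proposition}

\subsection{Controller synthesis}

The clock is now reset, so that the transfer occupies $[0,t_f]$ and (\ref{mij}) refers to the new origin. We write the performance function as $\rho=1-\sigma$, where $\sigma$ is the progress of the task.

\begin{definition}
Let $0<t_0<t_f$. A nondecreasing function $\sigma:[0,t_f]\to[0,1]$ is \emph{admissible} if $\dot\sigma$ is Lipschitz, $\sigma(0)=\dot\sigma(0)=\dot\sigma(t_f)=0$, $\sigma$ is strictly increasing on $[0,t_f-t_0]$, and $\sigma(t_f-t_0)\ge8\sigma(t_0)$.
\end{definition}

Put $\sigma_0=\sigma(t_0)$, $\sigma_1=\sigma(t_f)$ and $\chi=\sigma_1/\sigma(t_f-t_0)$. The transformed time is
\begin{equation}\label{theta}
\theta(t)=\ln\frac{\sigma(t)}{\sigma_0}+\varphi(t),\quad \varphi(t)=\psi\Big(1-\frac{t_f-t}{t_0}\Big).
\end{equation}
It is strictly increasing on $(0,t_f]$, and $\theta(t_0)=0$.

For $1\le k\le D$, let $2^{p(k)}$ be the largest power of two dividing $k$. Define the triangular probability densities
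\begin{equation}\label{kernel}
K_k(s)=\frac{\max\{w_k-|s-w_k|,0\}}{w_k^2},\quad w_k=\frac{(3/2)^{p(k)}}{4D}.
\end{equation}
Set $\psi_0=\psi$ and $\psi_k=K_k*\psi_{k-1}$.

\begin{lemma}\label{lem1}
The kernel $K_D*\cdots*K_1$ is supported in $[0,1]$. Let $k\le D$ and $\varepsilon=\sum_{m=1}^kK_k*\cdots*K_m*\nu_m$, where the $\nu_m$ are locally bounded Borel functions. If $\|\nu_m\|\le A$ on $[s-1,s]$ for all $m$, then
\begin{gather*}
\|\varepsilon(s)\|\le DA,\qquad \|\varepsilon'(s)\|\le24D^2A,\\
\|\varepsilon''(s)\|\le576D^2A.
\end{gather*}
\end{lemma}

\begin{remark}
Identical kernels would not give this bound. If a probability density is supported in $[0,1/D]$, its $m$-fold convolution has variance $V\le m/(4D^2)$. At frequency $V^{-1/2}$ its Fourier transform has modulus at least $1/2$, so its second derivative has total mass at least $2D^2/m$. The sum over $m\le D$ is at least $2D^2\ln D$.
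\end{remark}

An active agent uses
\begin{equation}\label{za}
z_i(s)=(1-\psi(s))\hat b_i+\psi(s)b_i.
\end{equation}
A passive agent with depth $k$ and parent $j$ uses
\begin{equation}\label{zp}
z_i=(1-\psi_k)\hat b_i+K_k*q_i,
\end{equation}
where $q_i(s)=0$ for $s<0$ and, for $s=\theta(t)\ge0$,
\begin{equation}\label{q}
q_i(s)=\frac{m_{ij}(t)}{\sigma(t)}-(1-\psi_{k-1}(s))\hat b_j+\psi_{k-1}(s)y_{ij}(0).
\end{equation}
The control law is
\begin{equation}\label{u}
u_i=\ddot\sigma z_i(\theta)+(2\dot\sigma\dot\theta+\sigma\ddot\theta)z_i'(\theta)+\sigma\dot\theta^2z_i''(\theta).
\end{equation}
It is causal and differentiates no measurement, because $(K_k*q)'=K_k'*q$ and
\begin{equation}\label{diff}
(K_k*q)''(s)=\frac{q(s)-2q(s-w_k)+q(s-2w_k)}{w_k^2}.
\end{equation}
After Protocol A, it combines an agent's own data with scalar coefficients, so no common orientation is needed. In the next theorem the limit $U$ is ignored. It is enforced afterwards by the choice of $\sigma$.

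\begin{theorem}\label{thm1}
Suppose that Assumption \ref{ass} holds, that the agents are initialized as in Proposition \ref{prop}, and that $\sigma$ is admissible. Let $\epsilon=8\sigma_0\Delta+6D\delta$ and $\Lambda=\sigma_0\Delta+108D^2\delta$. Under (\ref{u}), for every noise, all agents $i,j$ and $t\in[0,t_f]$:

i) $\|x_i(t)-c-\rho(t)(x_i(0)-c)\|\le\epsilon$;

ii) $\|x_i(t)-x_j(t)\|\le\rho(t)\|x_i(0)-x_j(0)\|+2\epsilon$;

iii) $u_i=\ddot\sigma\hat b_i$ for $t<t_0$, and for $t\ge t_0$,
\begin{equation}\label{ub}
\|u_i-\ddot\sigma b_i\|\le450\Lambda\Big(\frac{|\ddot\sigma|}{\sigma}+\frac{\dot\sigma^2}{\sigma^2}+\frac{\mathbf 1_{\{t\ge t_f-t_0\}}}{t_0^2}\Big);
\end{equation}

iv) $v_i(t_f)=0$ and
\begin{equation*}
\|x_i(t_f)-c\|\le(1-\sigma_1)R+(2\chi-\sigma_1)D\delta.
\end{equation*}
\end{theorem}

\begin{remark}
Consider the setting of \cite{Yu18}, with exact measurements and unlimited inputs, and let its decay rates be common to all agents. The bounds $\alpha<\|x_i-c\|<\beta$ and $\|x_i-x_j\|<\gamma$ in its two theorems hold strictly at $t=0$. They satisfy $\alpha\le\alpha(0)\rho_*$, $\beta\ge\beta(0)\rho_*$ and $\gamma\ge\gamma(0)\rho_*$ for one continuous, positive, decreasing $\rho_*$ with $\rho_*(0)=1$. Approximate $\rho_*$ uniformly by $\rho$, and take $t_0$, $\delta$ and $\tau$ small. For agents starting at rest, i) and ii) then give the same bounds on any finite horizon, now on directed graphs.
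\end{remark}

We next choose $\sigma$. Given an error allowance $0<E\le r$, define $\sigma_1\in(0,1]$ and $L$ by
\begin{equation}\label{sig1}
(1-\sigma_1)R+(2-\sigma_1)E=r,\qquad L=\sigma_1R.
\end{equation}
For $0<a\le\bar a$, let $P(0)=\dot P(0)=0$ and
\begin{equation*}
\ddot P(t)=f(t):=U\Big(1-\frac{a^2}{t^2+\bar a^2}\Big).
\end{equation*}
The reserve $U-f$ is left for the right side of (\ref{ub}). It is integrable, so the time it costs does not grow with $R$. Given a midpoint $t_m$, set
\begin{equation}\label{sigma}
\sigma(t)=\begin{cases}
\sigma_1P(t)/(2P(t_m)),&0\le t\le t_m,\\
\sigma_1-\sigma(2t_m-t),&t_m<t\le2t_m,\\
\sigma_1,&t>2t_m.
\end{cases}
\end{equation}
The values of $a,\bar a,t_0,t_m$ are given in the Appendix.

\subsubsection{Case I: deadline only}
We take $E=D\delta$ and apply (\ref{u}) as it stands.

\subsubsection{Case II: exact completion}
We take $E=(D+500)\delta$ and $t_*=t_m/3$. The active agents must guide the group without entering $\mathbb X$. Active agent $j$ sets $\lambda_j=1$ if $\|b_j\|-r>Ut_*^2$, and $\lambda_j=-1$ otherwise. Until $t_*$ it applies $\lambda_j$ times (\ref{u}), so an agent close to $\mathbb X$ moves away from it. Its children replace $m_{ij}$ by $\lambda_jm_{ij}$ in (\ref{q}), and hold $q_i$ constant after $t_*$. From then on agent $j$ moves radially and reaches the boundary of $\mathbb X$ at $t_f$, as constructed in the proof of Lemma \ref{lem2}.

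\begin{theorem}\label{thm2}
There is an absolute constant $C$ with the following property. For all $U,\delta,R,r,T$ there are two controllers, which depend only on these numbers and need no common orientation, such that on every network whose depth $D$ satisfies
\begin{equation}\label{T2}
T\ge T_0+CD\tau,
\end{equation}
i) the first meets the deadline $T$ if $r\ge D\delta$, and ii) the second completes the task exactly at $T$ if $r\ge(D+500)\delta$.
\end{theorem}

\begin{theorem}\label{thm3}
Suppose that the agents have a common orientation. There are an absolute constant $C$ and a controller, depending only on $n,U,\delta,R,r,T$, that completes the task exactly at $T$ on every network whose depth satisfies $r\ge(D+500)\delta$ and
\begin{equation}\label{T3}
T\ge T_0+\big(2D+C\sqrt D+Cn\ln(2nD)\big)\tau.
\end{equation}
\end{theorem}

\begin{remark}
With exact measurements, $\delta$ is a free design parameter. Given any bound on the depth, every completion time $T>T_0$ can then be assigned, whereas no deadline $T<T_0$ can be met even by a fully informed group. In exchange, our controllers have memory, use the bound $R$ and start from rest, while the law of \cite{Yu18} is memoryless and allows initial velocities.
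\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm4}
Suppose that a controller meets the deadline $T$ on a network of depth $D$. The controller may depend on the network and use a common orientation.

i) On every network, $T\ge T_0+\sqrt2D\tau$.

ii) If the network is a directed or undirected path with one active agent at its end, and $R-r>2D\delta$, then
\begin{equation*}
\begin{aligned}
T&\ge2D\tau+2\sqrt{(R-r-2D\delta)/U}\\
&\ge T_0+(2D-\sqrt{8D})\tau.
\end{aligned}
\end{equation*}

iii) If the graph is undirected and $R>3r$, then $r\ge D\delta$.
\end{theorem}

Theorems \ref{thm2}--\ref{thm4} together give the following answer to Problem 1.

\begin{corollary}
If $r\ge D\delta$, then $\sqrt2D\tau\le T^*-T_0\le CD\tau$ on every network of depth $D$. If $r\ge(D+500)\delta$, $R-r>2D\delta$ and the orientation is common, then
\begin{equation*}
\sup T^*=2\sqrt{\frac{R-r}{U}}+\big(2D+O(\sqrt D)\big)\sqrt{\frac{\delta}{U}}.
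\end{equation*}
The supremum is over all networks of depth $D$, and the hidden constant depends only on $n$.
\end{corollary}

\subsection{Path synthesis}

Consider a plan with disjoint target balls $\mathbb X_l$, with centers $c_l$ and radii $r_l\ge(D+500)\delta$. Each task leaves the group at rest in its ball. Assumption \ref{ass} therefore holds for a transition from $\mathbb X_l$ to $\mathbb X_{l'}$, with $R=\|c_l-c_{l'}\|+r_l$ and $r=r_{l'}$. The right side of (\ref{T2}), or of (\ref{T3}) under a common orientation, can serve as the transition time $t_{\min}(\mathbb X_l,\mathbb X_{l'})$ in the scheduler of \cite{Yu18}. A schedule that allows these times, including one for the first task, is executed with exactly the planned completion times. The graph and the active set may change between tasks, provided the depth stays at most $D$.

\section{Example}

The following values are computed from the bounds above. Let $n=2$, $U=1$, $R=10$, $r=1.1$ and $\delta=10^{-3}$. Consider an undirected path of depth $D=1000$, with one active agent at its end and a common orientation. A fully informed group needs $T_0<6$, while Theorem \ref{thm4} ii) gives $T^*>68.4$.

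For an upper bound, run Protocol B with $g=1.4\cdot10^{-4}$ and without the sign bit. As in the proof of Proposition \ref{prop},
\begin{equation*}
\|\hat b_i-b_i\|\le D\delta+(D+1)g/\sqrt2<r.
\end{equation*}
The coordinates of $Q_i$ are smaller than $2^{17}$ in modulus, so $B=36$ suffices and the protocol lasts $1159h<73.4$. A step by $\hat b_i$ then takes $2\sqrt{10}<6.4$. Hence $68.4<T^*<79.8$. For $r<1$, no deadline could be met.

\section{Conclusions}

For rest-to-rest tasks of double integrators with $r\ge D\delta$, uninformed agents add a time of order $D\sqrt{\delta/U}$ to the optimum of a fully informed group. This order does not depend on the number of agents or on the distance travelled. The results rely on a common clock and on exact knowledge of each agent's own velocity. Disturbed dynamics, smaller constants and the sharp coefficient without a common orientation remain to be studied.

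\section*{Appendix}

\emph{Proof of Proposition \ref{prop}}: In Protocol A, a step needs the input $20\delta/h^2<U$. By (\ref{mij}), a displaced neighbor gives $\|m_{ij}\|\ge3\delta$ and an undisplaced one gives $\|m_{ij}\|\le2\delta$. By induction on $k\le D$, the agents displaced at the end of slot $k-1$ are those of depth at most $k-1$. The agents that choose a parent at that time are therefore those of depth $k$, and their parents have depth $k-1$. The same test at the end of slot $D$ reveals $\lambda_j$. The duration is $5(D+2)\tau\le15D\tau$, and the other claims are immediate.

In Protocol B we have $Uh^2>4\delta$. A pulse returns an agent from rest to rest at the same point, with speed at most $Uh$ and offset at most $Uh^2$. Reversing the input changes the displacement over that slot by $Uh^2$. A reversal is thus always detected, and an idle neighbor never triggers the test. Depths and parents are correct by the same induction.

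After a reversal, the speed is at most $2Uh$ and the offset is at most $2Uh^2$. Braking takes two slots and leaves an offset of at most $4Uh^2$, which is removed in four slots. In particular, the active agents stay outside $\mathbb X$.

The first slot of a data pulse gives the displacement $\pm\frac12Uh^2\mathbf e$. A child decodes this sign at the end of the slot, which is when its own corresponding pulse begins. Each bit of a sum depends only on bits of equal or lower significance, so the child knows its own bit in time.

Since $b_i=b_j+x_j(0)-x_i(0)$, summing along the parents gives
\begin{equation*}
\|gQ_i-b_i\|\le D\delta+(D+1)g\sqrt n/2\le D\delta+R/D^6.
\end{equation*}
The projection does not increase this error. Also $\|gQ_i\|\le3R$, so $B=O(n\ln(2nD))$ bits suffice. Rounding and projection reverse the sign of no coordinate, which gives $\hat b_i^Tb_i\ge0$ for $i\in\mathbf I$. The number of slots is $4+(D+7+4B)+4$. $\square$

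\emph{Proof of Lemma \ref{lem1}}: At most $D/2^p$ integers $k\le D$ have $p(k)\ge p$. Hence
\begin{equation*}
\sum_{k=1}^D\Big(\frac32\Big)^{p(k)}\le D+\sum_{p\ge1}\frac12\Big(\frac32\Big)^{p-1}\frac D{2^p}=2D.
\end{equation*}
As $K_k$ is supported in $[0,2w_k]$ and $\sum_k2w_k\le1$, all kernels in the lemma are probability densities on $[0,1]$. This also proves the first bound.

Let $W_m=\max\{w_m,\dots,w_k\}$. In the $m$th term of $\varepsilon$, put the derivatives on the widest factor. We have $\int|K_l'|=2/w_l$. Together with (\ref{diff}), this bounds the first and second derivatives of that term by $2A/W_m$ and $4A/W_m^2$.

Any $2^p$ consecutive integers contain a multiple of $2^p$. So $W_m\ge(3/2)^p/(4D)$ whenever $2^p\le k-m+1<2^{p+1}$, and
\begin{equation*}
\sum_{m=1}^kW_m^{-2}\le16D^2\sum_{p\ge0}2^p(4/9)^p=144D^2.
\end{equation*}
By Cauchy--Schwarz, $\sum_mW_m^{-1}\le12D^{3/2}\le12D^2$. The last two bounds follow. $\square$

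\emph{Proof of Theorem \ref{thm1}}: By (\ref{mij}), $q_i$ depends only on the motion of the parent and on the noise. By induction on the depth, $q_i$ is bounded, $z_i'$ is Lipschitz, and $z_i(s)=\hat b_i$ for $s\le0$. The input (\ref{u}) is the second derivative of $\sigma z_i(\theta)$, and $\sigma(0)=\dot\sigma(0)=0$. The unique solution is therefore
\begin{equation}\label{sol}
\xi_i(t)=\sigma(t)z_i(\theta(t)).
\end{equation}

For an agent of depth $k$, let $\varepsilon_i=z_i-(1-\psi_k)\hat b_i-\psi_kb_i$. This vanishes for active agents. For a passive agent, insert (\ref{mij}), (\ref{sol}) and $y_{ij}(0)=b_i-b_j+\eta_{ij}(0)$ into (\ref{q}). This gives
\begin{equation}\label{rec}
q_i=\psi_{k-1}b_i+\varepsilon_j+\nu_i,\qquad \varepsilon_i=K_k*(\varepsilon_j+\nu_i),
\end{equation}
where $\nu_i(s)=0$ for $s<0$ and, for $s=\theta(t)\ge0$,
\begin{equation}\label{nu}
\nu_i(s)=\frac{\eta_{ij}(t)-(1-\sigma(t)\psi_{k-1}(s))\eta_{ij}(0)}{\sigma(t)}.
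\end{equation}
Thus $\varepsilon_i$ has the form in Lemma \ref{lem1}, with one term for each edge of the parent path, and
\begin{equation}\label{nub}
\|\nu_i(\theta(t))\|\le2\delta/\sigma(t).
\end{equation}
Since $\varphi$ is nondecreasing, $\theta(t)-1\le\theta(t')\le\theta(t)$ implies $\sigma(t')\ge\sigma(t)/3$. Lemma \ref{lem1} therefore applies at $s=\theta(t)$ with $A=6\delta/\sigma(t)$.

Let $\zeta_i=z_i-b_i=\varepsilon_i+(1-\psi_k)(\hat b_i-b_i)$. We have $0\le\psi_k\le1$, $|\psi_k'|\le2$, $|\psi_k''|\le4$, and $\psi_k(s)=1$ for $s\ge2$. Moreover, $\theta(t)\le2$ implies $\sigma(t)\le8\sigma_0$. Hence, at $s=\theta(t)$,
\begin{equation}\label{zeta}
\sigma\|\zeta_i\|\le\epsilon\le8\Lambda,\ \ \sigma\|\zeta_i'\|\le16\Lambda,\ \ \sigma\|\zeta_i''\|\le32\Lambda.
\end{equation}
As $x_i-c=-\rho b_i+\sigma\zeta_i$, statements i) and ii) follow.

For $t<t_0$ we have $\theta<0$, so $u_i=\ddot\sigma\hat b_i$. For $t\ge t_0$, the identity $\dot\theta=\dot\sigma/\sigma+\dot\varphi$ turns (\ref{u}) into
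\begin{equation*}
u_i-\ddot\sigma b_i=\ddot\sigma(\zeta_i+\zeta_i')+\sigma(\dot\theta^2-\dot\varphi^2+\ddot\varphi)\zeta_i'+\sigma\dot\theta^2\zeta_i''.
\end{equation*}
By (\ref{zeta}) and $0\le\dot\varphi\le\dot\theta$, its norm is at most
\begin{equation*}
\Lambda\big(24|\ddot\sigma|/\sigma+48\dot\theta^2+16|\ddot\varphi|\big).
\end{equation*}
Now $\dot\theta^2\le2\dot\sigma^2/\sigma^2+2\dot\varphi^2$. Both $\dot\varphi^2$ and $|\ddot\varphi|$ are at most $4/t_0^2$ and vanish before $t_f-t_0$. This proves iii).

Finally, $\dot\sigma(t_f)=\dot\theta(t_f)=0$, so $v_i(t_f)=0$. Admissibility gives $\theta(t_f)-1\ge\theta(t_f-t_0)\ge\ln8>2$. On $[\theta(t_f)-1,\theta(t_f)]$ we thus have $\psi_k=1$ for all $k$, and $\sigma\ge\sigma_1/\chi$. There, (\ref{nu}) gives
\begin{equation}\label{last}
\sigma_1\|\nu_i\|\le(2\chi-\sigma_1)\delta.
\end{equation}
Summing over at most $D$ edges proves iv). $\square$

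Theorems \ref{thm2} and \ref{thm3} use the following lemma, in which $M=3\cdot10^4$.

\begin{lemma}\label{lem2}
Let $\sigma$ be given by (\ref{sigma}), let $t_f\in\{2t_m,2t_m+t_0\}$, and suppose that
\begin{gather}
t_m\ge\max\{\sqrt{L/U}+2a^2/\bar a,\ 6t_0\},\label{c1}\\
\sigma_0\Delta\le2D^2\delta,\qquad 1+\frac{\bar a^2}{t_0^2}\le\frac{2a^2}{(MD\tau)^2}.\label{c2}
\end{gather}
Suppose also that $\chi=1$ in Case I and $\chi\le1+1/D$ in Case II. Then all inputs are bounded by $U$, and all agents are at rest in $\mathbb X$ at $t_f$. In Case II the active agents are outside $\mathbb X$ before $t_f$.
\end{lemma}

\emph{Proof}: \emph{Step 1: the profile.} This step uses only (\ref{c1}). The function $f$ is nonnegative and nondecreasing, and $f(t)/t^2$ is nonincreasing. From $P(t)=t^2\int_0^1(1-\omega)f(\omega t)\,d\omega$ we see that $P/t^2$ is nondecreasing, $P/t^4$ is nonincreasing, and $P\ge t^2f/12$. In particular $\dot P\le4P/t$. Also $\sigma(t_f-t_0)\ge\sigma(t_m)\ge36\sigma_0$, so $\sigma$ is admissible.

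After $t_m$, the values $|\ddot\sigma|$ and $\dot\sigma$ do not exceed their left limits at $t_m$, while $\sigma\ge\sigma(t_m)$. Hence
\begin{equation}\label{28}
|\ddot\sigma|/\sigma+\dot\sigma^2/\sigma^2\le28/\min\{t,t_m\}^2.
\end{equation}
Since $\int_0^\infty(U-f)=\pi Ua^2/(2\bar a)$, we have $\dot P\ge U\max\{t-2a^2/\bar a,0\}$. Then (\ref{c1}) gives $2P(t_m)\ge L$. With $\hat t=\max\{0,\min\{t,2t_m-t\}\}$, it follows that
\begin{equation}\label{nom}
R|\ddot\sigma(t)|\le f(\hat t),\qquad R\sigma_0\le P(t_0).
\end{equation}

\emph{Step 2: the noise in Case II.} By Step 1 and $t_*\ge2t_0$, we have $\theta(t_*)\ge\ln4>1$ and $\sigma_1/\sigma(t_*)\le2\cdot3^4=162$. For a child $i$ of an active agent $j$, (\ref{rec}) still holds with $\varepsilon_j=0$. The noise is now
\begin{equation*}
\nu_i(\theta(t))=\lambda_j\frac{\eta_{ij}(t)-\eta_{ij}(0)}{\sigma(t)}+\psi(\theta(t))\eta_{ij}(0)
\end{equation*}
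on $[t_0,t_*]$. It is constant afterwards, because $\psi(\theta)=1$ there. Its norm is at most $3\delta/\sigma(t)$ up to $t_*$, and at most $486\delta/\sigma_1$ later. So (\ref{nub}) holds with $250\delta$ in place of $\delta$.

The proof of (\ref{ub}) used the noise only through (\ref{nub}). In both cases, (\ref{ub}) therefore holds for the inputs (\ref{u}) with $\Lambda$ replaced by
\begin{equation*}
\hat\Lambda=\sigma_0\Delta+27000D^2\delta\le27002D^2\delta.
\end{equation*}

\emph{Step 3: the inputs.} For $t<t_0$, (\ref{nom}) and $\|\hat b_i\|\le R$ give $\|u_i\|\le U$. For $t\ge t_0$ we have $\min\{t,t_m\}\ge\max\{\hat t,t_0\}$. Moreover, $t\ge t_f-t_0$ implies $\hat t\le t_0$. By (\ref{28}) and (\ref{c2}),
\begin{equation*}
\begin{aligned}
\|u_i-\ddot\sigma b_i\|&\le\frac{450\cdot29\,\hat\Lambda}{\max\{\hat t,t_0\}^2}
\le13050\hat\Lambda\,\frac{1+\bar a^2/t_0^2}{\hat t^2+\bar a^2}\\
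&\le\frac{26100\cdot27002}{M^2}\,\frac{Ua^2}{\hat t^2+\bar a^2}\le U-f(\hat t).
\end{aligned}
\end{equation*}
Together with (\ref{nom}), this bounds (\ref{u}) by $U$.

\emph{Step 4: the final positions.} In Case I, Theorem \ref{thm1} iv) and (\ref{sig1}) give the claim. In Case II the passive agents are again at rest at $t_f$. We use Step 2 for the first edge of the parent path and (\ref{last}) for the others. The distance to $c$ is then at most
\begin{equation*}
\begin{aligned}
&(1-\sigma_1)R+(2\chi-\sigma_1)D\delta+486\delta\\
&\quad\le(1-\sigma_1)R+(2-\sigma_1)D\delta+488\delta\le r.
\end{aligned}
\end{equation*}

\emph{Step 5: the active agents in Case II.} Up to $t_*$, agent $j$ has displacement at most $Ut_*^2/2$ and speed at most $Ut_*$. At $t_*$ its displacement and velocity are $\lambda_j\sigma b_j$ and $\lambda_j\dot\sigma b_j$. Constant braking on $[t_*,2t_*]$ respects the input bound and stops it on the same radial line, within $Ut_*^2$ of $x_j(0)$.

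Let $\lambda_j=-1$. Until $t_*$, the distance to $c$ is $\|b_j+\sigma z_j\|\ge\|b_j\|$, since $z_j^Tb_j\ge0$. The agent brakes and stops outside $\mathbb X$, at most $2Ut_*^2$ from its boundary. It then steps radially to the boundary during $[2t_*,t_f]$. As $t_f\ge6t_*$, this needs an input of at most $U/2$.

Let $\lambda_j=1$. Then $\|b_j\|-r>Ut_*^2$, so the agent is outside $\mathbb X$ until $t_*$. Consider two radial continuations. The first is $\xi_j=\sigma b_j$, which ends in the interior of $\mathbb X$ by (\ref{sig1}). The second brakes, and then makes a sufficiently short step towards $c$ during $[2t_*,t_f]$, ending outside $\mathbb X$. Both respect the input bound, approach $c$ monotonically and end at rest. The agent follows the convex combination that ends on the boundary. Both weights are positive, so its distance to $c$ decreases strictly on $[2t_*,t_f]$. It therefore first meets $\mathbb X$ at $t_f$. $\square$

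\emph{Proof of Theorem \ref{thm2}}: The agents use the largest integer $D$ that satisfies (\ref{T2}) and the condition on $r$. This integer depends only on $U,\delta,R,r,T$. It bounds the depth of every network covered by the theorem, which is all that the preceding proofs require.

By (\ref{sig1}), $R-r<L\le R-r+2E$. Hence
\begin{equation}\label{L}
2\sqrt{L/U}\le T_0+O(\sqrt D)\tau.
\end{equation}
Run Protocol A, and let $t_f$ be the time that remains until $T$. Choose
\begin{equation*}
t_0=MD\tau,\qquad a=\bar a=Mt_0,\qquad t_m=(t_f-t_0)/2.
\end{equation*}
Then $\chi=1$. For a sufficiently large absolute $C$, (\ref{T2}) and (\ref{L}) imply (\ref{c1}). Since $f(t)\le Ut^2/a^2$, (\ref{nom}) gives
\begin{equation*}
\sigma_0\Delta=\sigma_0R\le Ut_0^4/(12a^2)=D^2\delta/12.
\end{equation*}
The second inequality in (\ref{c2}) reads $1+M^2\le2M^2$. Lemma \ref{lem2} and Proposition \ref{prop} now prove both statements. $\square$

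\emph{Proof of Theorem \ref{thm3}}: As before, the agents use the largest $D$ that satisfies the hypotheses. If $D<M^2$, then $D\le M\sqrt D$, and Theorem \ref{thm2} ii) applies once $C$ is large enough. Let $D\ge M^2$ and $E=(D+500)\delta$, and run Protocol B. By Proposition \ref{prop}, (\ref{T3}) and (\ref{L}), for large $C$ the remaining time satisfies
\begin{equation*}
t_f\ge2\sqrt{L/U}+4M\tau.
\end{equation*}

Suppose first that $L\le D^6\delta$. During $[0,t_f]$, each passive agent steps by $\sigma_1\hat b_i$, and each active agent steps radially to the boundary of $\mathbb X$. All steps have length at most $L$, so the inputs are bounded by $U$. The active agents first meet $\mathbb X$ at $t_f$. The final distance of a passive agent to $c$ is at most
\begin{equation*}
(1-\sigma_1)R+\sigma_1\Delta\le(1-\sigma_1)R+(D+1)\delta\le r.
\end{equation*}

Suppose now that $L>D^6\delta$. Apply the law of Case II with
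\begin{equation*}
a=MD\tau,\qquad t_0=\bar a=Da,\qquad t_m=t_f/2.
\end{equation*}
Then $2a^2/\bar a=2M\tau$ and $t_m\ge D^3\tau\ge\sqrt D\,t_0$, so (\ref{c1}) holds. As $P/t^2$ is nondecreasing, $\sigma_0/\sigma_1\le1/(2D)$. Thus $\chi=\sigma_1/(\sigma_1-\sigma_0)\le1+1/D$. By (\ref{nom}),
\begin{equation*}
\sigma_0\Delta\le D\delta+\frac{Ut_0^2}{2D^6}=D\delta+\frac{M^2\delta}{2D^2}\le2D^2\delta.
\end{equation*}
The second condition in (\ref{c2}) holds with equality, so Lemma \ref{lem2} applies. $\square$

\emph{Proof of Theorem \ref{thm4}}: Fix $0<\delta'<\delta$. In each part we construct two executions, marked $+$ and $-$, on a finite horizon. The inputs are set to zero after $T$ if necessary. Write
\begin{equation*}
\mu_i=(\xi_i^++\xi_i^-)/2,\qquad p_i=(\xi_i^+-\xi_i^-)/2,
\end{equation*}
so that $\|\ddot p_i\|\le U$.

We prescribe the measurements at the points of a time grid and hold them constant in between. By causality, both executions are then defined recursively. The grid contains the switching times used below. Since the speeds are bounded, it can be taken so fine that relative positions change by at most $\delta-\delta'$ between grid points. It thus suffices to keep the errors at the grid points within $\delta'$.

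i) Let $h=\sqrt{2\delta'/U}$. All agents start at the origin, and $c^\pm=\pm R\mathbf e$. Before time $d_ih$, agent $i$ receives $y_{ij}=\mu_j-\mu_i$ in both executions. From then on it receives the true values. A passive agent $i$ has identical data in the two executions before $d_ih$, so $p_i=0$ on $[0,d_ih]$.

For $j\in\mathcal N_i$ we have $d_j\ge d_i-1$, and hence $\|p_j\|\le Uh^2/2=\delta'$ on $[0,d_ih]$. The errors $\mp(p_j-p_i)$ are therefore admissible. An agent of depth $D$ ends at rest in the target in both executions, so $\|p_i(T)\|\ge R-r$ and $\dot p_i(T)=0$. Since $p_i$ rests at zero until $Dh$, we get $T\ge Dh+T_0$. Now let $\delta'\to\delta$.

ii) Number the agents $0,\dots,D$ by depth, and let $h=2\sqrt{\delta'/U}$. Take
\begin{equation*}
c^\pm=\pm(R-D\delta)\mathbf e,\qquad x_k^\pm(0)=\pm(o_1+\dots+o_k),
\end{equation*}
with offsets $o_k$ to be chosen. Before time $kh$, set $y_{k,k-1}=\mu_{k-1}-\mu_k$ in both executions, and $y_{k-1,k}=-y_{k,k-1}$ if that edge exists. From time $kh$ on, these edges report the true values. Then $p_k=0$ on $[0,kh]$, and no displacement on $[0,kh]$ depends on $o_k,\dots,o_D$. We may therefore choose $o_k$ after observing that interval.

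On $[0,kh]$, the curve $p_{k-1}$ starts at zero and has length at most $Uh^2/2=2\delta'$. Let $o_k$ be its midpoint by arc length. Then $\|o_k\|\le\delta'$, and the errors before $kh$ have norm $\|p_{k-1}-o_k\|\le\delta'$. All initial distances to the center lie in $[R-2D\delta,R]$, so Assumption \ref{ass} holds.

Since $b_D^-=-b_D^+$, we obtain $\|p_D(T)\|\ge R-r-2D\delta>0$ and $\dot p_D(T)=0$. The first bound follows as in i). The second follows from $\sqrt{x-y}\ge\sqrt x-\sqrt y$ for $x\ge y\ge0$.

iii) Suppose that $r<D\delta$. As $R>3r$, we can choose $\delta'<\delta$ with $r<D\delta'<(R-r)/2$. Use the center $c=(R-D\delta')\mathbf e$ in both executions, and let $x_i^\pm(0)=\pm d_i\delta'\mathbf e$. Assumption \ref{ass} holds. Report $y_{ij}=\xi_j-\xi_i$ on every edge. This is admissible, because $|d_i-d_j|\le1$ on an undirected graph. All agents have the same data, and hence the same displacements, in both executions. The two final positions of an agent of depth $D$ are then $2D\delta'>2r$ apart, so they cannot both lie in $\mathbb X$. $\square$

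\begin{thebibliography}{99}

\bibitem{Yu18}
P. Yu and D. V. Dimarogonas, ``Time-constrained multi-agent task scheduling based on prescribed performance control", arXiv preprint, April 2018.

\bibitem{Bech08}
C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance", \emph{IEEE Trans. Autom. Control}, Vol. 53, 2008.

\bibitem{Bech17}
C. P. Bechlioulis and G. A. Rovithakis, ``Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance", \emph{IEEE Trans. Autom. Control}, Vol. 62, 2017.

\bibitem{Lee23}
J. G. Lee, T. Berger, S. Trenn and H. Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one", arXiv:2110.05330, 2021.

\bibitem{Schaa26}
J. Schaa, M. Charitidou, D. V. Dimarogonas and T. Berger, ``Distance-based formation control with prescribed performance for higher-order multi-agent systems", arXiv:2608.12896, 2026.

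\bibitem{Col20}
J. A. Colunga, H. M. Becerra, C. R. V\'azquez and D. G\'omez-Guti\'errez, ``Predefined-time consensus of high-order multi-agent systems", arXiv:2003.04381, 2020.

\bibitem{Zhang24}
K. Zhang, B. Zhou et al., ``Prescribed-time leader-following consensus of linear multi-agent systems by bounded linear time-varying protocols", \emph{Sci. China Inf. Sci.}, doi:10.1007/s11432-022-3685-3.

\bibitem{Mulla18}
A. K. Mulla and D. Chakraborty, ``Min-max time consensus tracking with communication guarantee", \emph{IEEE Trans. Autom. Control}, Vol. 63, 2018.

\bibitem{Gad26}
D. Gadginmath, A. Allibhoy and F. Pasqualetti, ``Constricting tubes for prescribed-time safe control", arXiv:2603.17003, 2026.

\bibitem{Dong26}
Y. Dong, Z. Guo and T. Berger, ``Prescribed-performance tracking under limited and degraded actuation", arXiv:2611.40837, 2026.

\bibitem{Ald23}
R. Aldana-L\'opez, R. Seeber, H. Haimovich and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms", \emph{Automatica}, 2023.

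\bibitem{Dieu09}
Y. Dieudonn\'e, S. Dolev, F. Petit and M. Segal, ``Brief announcement: Deaf, dumb, and chatting robots", \emph{in Proc. ACM Symposium on Principles of Distributed Computing}, pp. 308-309, 2009.

\bibitem{Jones13}
A. Jones and S. Andersson, ``A motion-based communication system", \emph{in Proc. American Control Conference}, 2013.

\bibitem{Bar09}
P. Barooah, P. G. Mehta and J. P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons", \emph{IEEE Trans. Autom. Control}, Vol. 54, 2009.

\bibitem{Lev98}
A. Levant, ``Robust exact differentiation via sliding mode technique", \emph{Automatica}, Vol. 34, 1998.

\bibitem{Far18}
A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability", arXiv:1804.04858, 2018.

\bibitem{Biaz01}
S. Biaz and J. L. Welch, ``Closed form bounds for clock synchronization under simple uncertainty assumptions", \emph{Inf. Process. Lett.}, Vol. 80, 2001.

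\end{thebibliography}
\end{document}
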